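\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ker}{\mathcal{K}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{Collaborative Bayesian Optimization without Common Coordinates:\\ The Critical Number of Collaborators in Large Domains}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Collaborative Bayesian optimization lets several clients divide the experiments needed to find good designs. However, when their equipment is calibrated differently, the same design means different things to different clients. We determine when collaboration still pays. The objectives are equicorrelated Gaussian processes, each seen through an unknown smooth warp of the design space and an unknown increasing, bi-Lipschitz transformation of the response. Let $K$ be the number of clients, $T$ the budget of each, and $S$ the volume of the set of possible displacements, in units of the kernel's length scale. We prove a phase transition at $KT^2=S$, up to polylogarithmic factors. Below it, under random shifts, no protocol improves on working alone by more than a vanishing amount, even if all raw data are shared. Above it, a protocol that shares only designs gives every client, up to a vanishing error, the smallest simple and per-iteration regret achievable with known distortions and pooled data. The results are asymptotic in the volume of the domain, at fixed dimension, noise level and known positive correlation. They cover squared exponential and Mat\'ern ($\nu>2$) kernels, polynomially many clients, and budgets between a power of the volume and the volume itself.
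\end{abstract}

\section{Introduction}

Finding a good design for a sensor, a material or a manufacturing process takes many experiments, and a single laboratory can afford few. Bayesian optimization (BO) spends this budget with the help of a Gaussian process ($\mathcal{GP}$) prior. Collaborative BO spreads the search over several clients. In the consensus framework of \citet{yue}, clients exchange candidate designs, keep their responses private, and experiment at weighted averages of the candidates.

The simulations of \citet{yue} give each client a shifted and rescaled copy of a common function. Their theorem treats identical objectives. They leave open both the heterogeneous case and the conditions under which collaboration beats individual effort. Shifts are a difficult kind of heterogeneity. Once a shift exceeds a few length scales, two copies of one function have nearly uncorrelated values and different optimal designs. This paper therefore asks: \textbf{When does collaboration help clients that have no common coordinate system, and by how much?}

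There are three obstacles. First, the budget may be so small that a given pair of clients is unlikely ever to observe the same part of the landscape. Second, a nonlinear miscalibration cannot be removed by estimating one offset. Third, responses are noisy, partly client-specific, measured on unknown scales, and meant to stay private.

We work with a stationary $\mathcal{GP}$ prior on a large domain of fixed dimension (Assumptions \ref{as:kernel}--\ref{as:budget}). Our contributions in this setting are as follows.

\begin{itemize}
\item \textbf{A critical number of collaborators:} Suppose displacements range over a convex set of volume $S$. Collaboration starts to pay at $K=S/T^2$ clients, up to polylogarithmic factors. With fewer clients and uniformly random shifts, every protocol, including consensus with any utility function, gains only $o(1)$ in simple or per-iteration regret.

\item \textbf{Optimal collaboration by sharing designs:} Above the threshold, misalignment costs only $o(1)$. One protocol gives all clients simultaneously the best regret that each could obtain from known distortions and pooled raw data. It handles nonparametric smooth warps and unknown response scales, and it never transmits a response. It needs to know the correlation between clients and bounds on the distortions.

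\item \textbf{An exact phase diagram:} For affine response scales, we compute the limit of the optimal expected Gap, the performance measure of \citet{yue}, on both sides of the threshold. The limit jumps at the threshold.
\end{itemize}

Sec.~\ref{sec:mot} explains the phenomenon and Sec.~\ref{sec:lit} reviews earlier work. Sec.~\ref{sec:frame} contains the model, the protocol and the main theorem. Sec.~\ref{sec:case} derives the phase diagram, and Sec.~\ref{sec:con} discusses limitations. Complete proofs are in the Appendix.

\section{Motivation}\label{sec:mot}

Consider $K$ laboratories that run the same process $g_0$ on differently calibrated machines. When laboratory $k$ dials in the design $x$, it obtains $g_0(x+s_k)$. The offsets $s_k$ are unknown, independent and uniform on a set of volume $S$. If $g_0$ is a stationary $\mathcal{GP}$ with kernel $\Ker$, the covariance between two laboratories' responses at any two fixed designs is at most $\|\Ker\|_{L^1}/S$ in absolute value. For large $S$, the laboratories therefore look unrelated.

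They can discover their relation if two of them happen to survey the same patch of $g_0$. The pattern of ups and downs in that patch is a landmark, and it reveals their relative offset. A given pair has roughly a $T^2/S$ chance of such an encounter. Each laboratory thus meets about $KT^2/S$ others, and relative offsets can be passed along chains of encounters. This suggests the following statement, which Theorem \ref{thm:main} makes precise.

\medskip
\noindent\textit{Hypothesis: Collaboration has no value when $KT^2\ll S$ and has its full value when $KT^2\gg S$.}

\section{Related Work}\label{sec:lit}

Collaborative BO has been surveyed by \citet{kontar} and extended to unequal resources \citep{arco} and to contexts \citep{chang}. Shifted and rotated copies of a test function remain a standard benchmark \citep{wei}. Three lines of work bear on our results.

(i) \textbf{Heterogeneous clients.} \citet{dai} prove that federated Thompson sampling has no regret under heterogeneity, without claiming a speedup. Gains have been proved when objectives are close pointwise \citep{wang} or in kernel norm \citep{sessa}, and when clients form groups with identical objectives \citep{chawla}. These results compare clients at the same design, as does the multi-task $\mathcal{GP}$ \citep{bonilla,swersky}. \citet{snoek} introduced task-specific input warps into multi-task BO and evaluated them empirically. Our model is of that type. We know of no earlier result that determines the gain from collaboration in BO under unknown shifts or warps.

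(ii) \textbf{Large domains.} \citet{wuthrich} show that one client with $T$ noise-free evaluations on $A$ points reaches a fraction of about $\sqrt{\log T/\log A}$ of the expected maximum. This is tight for independent values, and it corresponds to our non-collaborative benchmark. Our pooled benchmark \eqref{eq:psi} has the form of the ground-state energy of the two-level random energy model of \citet{derrida}. Both benchmarks are elementary to derive. The substance of this paper is deciding which of them applies to misaligned clients.

(iii) \textbf{Birthday arguments.} The scaling $KT^2\approx S$ has a precedent in cryptography. Computing $K$ discrete logarithms in a generic group of order $S$ takes about $\sqrt{KS}$ operations in total \citep{kuhn,yun}. Our impossibility proof follows the no-collision argument of \citet{shoup}. \citet{boyle} synchronize two parties who hold exact shifted copies of a random string. Gluing local views is the theme of shotgun assembly \citep{mossel}, and our screening step is quickselect with imprecise comparisons \citep[see][]{ajtai}. In our problem the copies are only correlated, the warps admit no finite parametrization, and alignment is paid for out of the optimization budget.

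\section{The Collaborative BO Framework}\label{sec:frame}

\subsection{Setting the Stage}

Lengths are measured in units of the kernel's length scale, and $B(x,\rho)$ is a closed Euclidean ball. The design space is $\X=[-L,L]^D$. We write
\[
A=(2L)^D,\qquad \lambda=\log A,\qquad \delta=\frac{\log\lambda}{\sqrt\lambda},
\]
and let $L\to\infty$, so that $\delta\to0$. Equivalently, the domain is fixed and the length scale shrinks.

Let $g_0,g_1,\dots,g_K$ be independent centered stationary $\mathcal{GP}$s on $\R^D$ with kernel $\Ker$. Fix a correlation $\theta\in(0,1]$. The objective of client $k$ is
\[
f_k(x)=\psi_k\big(h_k(\varphi_k(x))\big),\qquad h_k=\sqrt\theta\,g_0+\sqrt{1-\theta}\,g_k .
\]
The \emph{distortions} $\varphi_k:\R^D\to\R^D$ and $\psi_k:\R\to\R$ are fixed before the processes are drawn. They are unknown, even to client $k$. We call $\varphi_k(x)$ the \emph{location} of the design $x$, and $u_k(x)=h_k(\varphi_k(x))$ its \emph{latent value}. Fix constants $\Lambda\ge1$ and $\gamma\in(0,1)$.

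\begin{assumption}[Kernel]\label{as:kernel}
$\Ker(z)=\int q(z+y)q(y)\,dy$ for a real function $q$ in the Sobolev space $W^{2,2}(\R^D)$ with $\|q\|_{L^2}=1$. The tail $\int_{|y|>t}(q^2+|\nabla q|^2+|\nabla^2q|^2)\,dy$ decays at least exponentially in $t$.
\end{assumption}

This holds for the squared exponential kernel, where $q$ is Gaussian. It also holds for Mat\'ern kernels with $\nu>2$, where $q$ is a Bessel kernel.

\begin{assumption}[Distortions]\label{as:warp}
There is a closed, convex, symmetric set $H$ with $B(0,1)\subseteq H\subseteq B(0,L/4)$ such that $\varphi_k(x)-x\in H$ for all $x$ and $k$. Each $\varphi_k$ is a $C^2$ bijection with $\|\nabla^2\varphi_k\|\le A^{-\gamma}$. Each $\psi_k$ is an increasing bijection. The maps $\varphi_k$, $\psi_k$ and their inverses are $\Lambda$-Lipschitz.
\end{assumption}

We set $S=\vol(H)$. Shifts by elements of $H$ are allowed. The curvature bound is mild: a fixed smooth calibration map of the unit cube has second derivatives of order $1/L$ after rescaling.

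\begin{assumption}[Budget]\label{as:budget}
$A^\gamma\le T\le A$ and $1\le K\le A^{1/\gamma}$.
\end{assumption}

At iteration $t=1,\dots,T$, client $k$ tries a design $x_k^{(t)}\in\X$. It observes $f_k(x_k^{(t)})$ plus independent $\mathcal N(0,v^2)$ noise, where $v>0$ is fixed. It finally recommends $\hat x_k\in\X$. A \emph{protocol} may base each of these choices on all earlier designs and responses of all clients, and on independent randomness. The simple and cumulative regrets are
\[
r_k=\max_\X f_k-f_k(\hat x_k),\qquad R_{k,T}=\sum_{t=1}^T\Big(\max_\X f_k-f_k(x_k^{(t)})\Big).
\]
Expectations include the draw of the $\mathcal{GP}$s. Constants $c,C>0$ may change from line to line and depend only on $D,q,\theta,v,\Lambda,\gamma$. So does the meaning of ``large $L$''.

\subsection{Collaborative BO via Landmarks}

Our protocol knows $L,K,T,\theta,\Lambda$ and $H$. Clients send designs to an orchestrator and never send responses. Put $\eta=\lambda^{-6}$ and $w=\lceil\lambda^{14}\rceil$.

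\paragraph{Duels.} A \emph{reading} is the average of $w$ experiments at one design. In a \emph{duel}, a client takes readings at two designs and reports the design with the larger one.

\paragraph{Probes.} Let $\mathcal V$ be an $(\eta/w)$-net of the shell $\{e\in\R^D:\Lambda^{-2}\lambda^3\le|e|\le\Lambda^2\lambda^3\}$. We take it to have at most $C\lambda^{23D}$ points, one of which has length $\lambda^3$. A \emph{probe} at $x$ consists of the duels between $x+2me$ and $x+(2m+1)e$, for all $e\in\mathcal V$ and $m=0,\dots,w-1$. Its location is that of $x$. For each $e$ it yields a string of $w$ bits, which record whether the first design won.

Let $p(\varrho)=\frac12+\frac1\pi\arcsin\varrho$. By Sheppard's formula, this is the probability that two centered jointly Gaussian variables with correlation $\varrho$ have the same sign. Probes of two different clients \emph{match} if some string of one agrees with some string of the other in at least $(p(\theta)-\lambda^{-5})w$ positions.

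\paragraph{The probe graph.} Join matching probes by an edge of length $\lambda^{-2}$. Join probes of the same client at $x$ and $x'$ by an edge of length $\Lambda|x-x'|$. Write $\dist$ for the shortest-path distance. The orchestrator can compute $\dist$, and we will show that it bounds the unknown distance between locations from above.

\subsection{Designing the Search}

Set $N=\min\{A,KT\}$ and $b=28D+30$, and define
\[
n=\lfloor T/\lambda^{b+3}\rfloor,\qquad R=(N/\lambda^{b+6D+9})^{1/D},\qquad n_s=\lceil\lambda^{6D+2}R^D\rceil,\qquad M=2\lceil\lambda^3\rceil+1 .
\]
The clients first find designs $c_1,\dots,c_K$ whose locations are close together, although the designs themselves may be far apart. They then cover the surrounding region with $n_s$ probes, called \emph{sites} and numbered $1,\dots,n_s$. Two routines use this map.

\paragraph{Navigation.} To reach a site $P$, client $k$ starts from $x=c_k$ and $\rho=R$. While $\rho>\lambda^{-3/2}$, it probes a fixed $(\rho/\lambda^5)$-net of $B(x,\Lambda\rho)$ with at most $C\lambda^{5D}$ points, moves $x$ to the net point whose probe has the least $\dist$ to $P$, and halves $\rho$. Ties are broken by a fixed rule. Here the graph contains only the sites and the probes of the current navigation. The navigation \emph{succeeds} if the last chosen probe has $\dist$ at most $\lambda^{-3/2}$ to $P$.

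\paragraph{Contests.} Fix in advance $\lfloor K/M\rfloor$ disjoint teams of $M$ clients. A \emph{contest} between sites $P$ and $P'$ is held by team number $(P+P')\bmod\lfloor K/M\rfloor$. Each member navigates to both sites and duels the two end points. A site is \emph{confirmed} if all $M$ navigations to it succeed. If both sites are confirmed, the majority of the duels decides. If only one is confirmed, it wins. Otherwise a fair coin decides.

\medskip
Algorithm \ref{alg} combines these routines. It assumes $K\ge\lambda^4$. For smaller $K$ it is defined to run the \emph{solo search}: each client takes readings at $\lfloor T/\lambda^{3D+16}\rfloor$ designs that are at least $\lambda^3$ apart, recommends the best, and repeats it in the remaining iterations.

\medskip
\begin{algorithm}[H]
\caption{Collaborative BO via Landmarks}\label{alg}
\textbf{Rendezvous:} client 1 makes a probe at $0$, the \emph{anchor}. Set all $c_k=0$ and $\rho=L$\;
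\While{$\rho>\lambda^2$}{
each client $k$ probes $n$ independent uniform designs in $E_k=B(c_k,2\Lambda\rho)\cap3H$\;
each $c_k$ becomes the design of client $k$'s probe with the least $\dist$ to the anchor, and $\rho$ is halved\;}
\textbf{Mapping:} the $n_s$ sites are dealt to the clients in rotation. Client $k$ makes each of its sites at an independent uniform design in $B(c_k,2\Lambda R)$. All sites are put on a list\;
\textbf{Screening:} for at most $\lceil\lambda^2\rceil$ rounds, and while the list has more than $n$ sites, remove a uniformly random \emph{pivot} from the list and keep only the sites that beat it in a contest. If more than $n$ sites remain at the end, keep the first $n$\;
\textbf{Personalization:} each client navigates to every listed site and takes a reading there. It recommends the design with the best reading ($c_k$ if there is none) and repeats it in the remaining iterations\;
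\end{algorithm}

\subsection{Theoretical Analysis}

The largest latent value on $\X$ is about $\sqrt{2\log A}$, and one client can reach about $\sqrt{2\log T}$. The corresponding level for aligned clients with pooled data is
\begin{equation}\label{eq:psi}
\Psi=\begin{cases}\sqrt{2\log N}, & T\ge N^{1-\theta},\\[2pt]
\sqrt{2\theta\log(N/T)}+\sqrt{2(1-\theta)\log T}, & T<N^{1-\theta}.\end{cases}
\end{equation}
These levels give two benchmarks for regret:
\[
\Delta_k^{\rm solo}=\psi_k\big(\sqrt{2\log A}\big)-\psi_k\big(\sqrt{2\log T}\big),\qquad
\Delta_k^{\rm pool}=\psi_k\big(\sqrt{2\log A}\big)-\psi_k(\Psi).
\]

\begin{theorem}[Misaligned Clients]\label{thm:main}
Suppose Assumptions \ref{as:kernel}--\ref{as:budget} hold and $L$ is large. Let $\mathrm{Reg}_k$ denote either $\E r_k$ or $\E R_{k,T}/T$. The following hold for every client $k$.
\begin{enumerate}
\item[(a)] Suppose $KT^2\le\lambda^{-(2D+3)}S$, and $\varphi_j(x)=x+s_j$ with $s_1,\dots,s_K$ independent and uniform on $H$. Then, on average over the shifts, every protocol has
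\[
\mathrm{Reg}_k\ge\Delta_k^{\rm solo}-C\delta .
\]
\item[(b)] Suppose $KT^2\ge\lambda^{66D+76}S$. Then, for all distortions, Algorithm \ref{alg} has
\[
\mathrm{Reg}_k\le\Delta_k^{\rm pool}+C\delta .
\]
\item[(c)] Both bounds are tight. For all distortions, the solo search has $\mathrm{Reg}_k\le\Delta_k^{\rm solo}+C\delta$. Every protocol, even one that knows the distortions, has $\mathrm{Reg}_k\ge\Delta_k^{\rm pool}-C\delta$.
\end{enumerate}
\end{theorem}

Outside a polylogarithmic window, the theorem determines the optimal regret against worst-case distortions up to an additive $o(1)$. By comparison, the two benchmarks differ by order $\sqrt{\log A}$ whenever $K$ and $A/T$ are at least fixed powers of $A$. The correlation $\theta$ sets the size of the gain but does not enter the threshold. Moreover, nonlinear warps, unknown response scales and the restriction to sharing designs leave the threshold where it is for plain shifts with raw data.

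\paragraph{Proof Sketch} Below the threshold, a given client is unlikely to experiment near any location visited by another client. Until it does, its objective behaves like an independent $\mathcal{GP}$. This gives (a). Part (b) has three steps.
\begin{itemize}
\item Probes with nearly equal locations match, and only such probes do. This holds uniformly over designs, so probes may be placed adaptively.
\item In each rendezvous stage, a polylogarithmic fraction of every client's probes falls within $\rho/\lambda^2$ of the anchor. Encounters in this small region connect all clients by chains of $O(\lambda)$ links. A chain has total length at most $\rho/2$, whatever the warps are. Hence every client halves its uncertainty.
\item A dense map then lets any client reach any site in its inner half at polylogarithmic cost. Team votes average out the private components, so screening retains the sites where $g_0$ is high. Among these, each client finds one where its own $g_k$ is also high.
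\end{itemize}

\section{Case Study}\label{sec:case}

We now apply the theorem to the evaluation scheme of \citet{yue}, with the test function replaced by a $\mathcal{GP}$ draw. Let the $\psi_k$ be affine. For a fixed initial design $x_0$, the expected-value form of their Gap is
\[
G_k=\frac{\E[f_k(\hat x_k)-f_k(x_0)]}{\E[\max_\X f_k-f_k(x_0)]}.
\]
Let $G^*$ be the supremum over protocols of the infimum of $G_k$ over clients and such distortions.

\begin{corollary}\label{cor}
Under Assumptions \ref{as:kernel}--\ref{as:budget}, let $K=A^{\kappa+o(1)}$, $T=A^{\tau+o(1)}$ and $S=A^{\sigma+o(1)}$. Put $\mu=\min\{1,\kappa+\tau\}$. Then
\[
\lim_{L\to\infty}G^*=\begin{cases}
\sqrt\tau, & \kappa+2\tau<\sigma,\\
\sqrt\mu, & \kappa+2\tau>\sigma\ \text{ and }\ \tau\ge(1-\theta)\mu,\\
\sqrt{\theta(\mu-\tau)}+\sqrt{(1-\theta)\tau}, & \kappa+2\tau>\sigma\ \text{ and }\ \tau<(1-\theta)\mu .
\end{cases}
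\]
\end{corollary}

For example, take $\theta=1$, $T=A^{1/4}$ and displacements comparable to the whole domain, so that $\sigma=1$. The optimal Gap stays at $1/2$ for all $\kappa<1/2$. It then jumps to $\sqrt3/2\approx0.87$, and it reaches $1$ at $\kappa=3/4$. A small consortium can therefore see no benefit on a problem where a larger one gains a great deal.

The geometry of the shifts also matters. \citet{yue} shift all coordinates by the same amount. For shifts of size at most $\rho\ge1$, one can then take $H$ to be a thickened segment, and $S$ is of order $\rho$. Shifting the coordinates separately gives $S$ of order $\rho^D$. In our model, their benchmark is thus a favorable case for collaboration.

\section{Discussion and Conclusion}\label{sec:con}

For $\mathcal{GP}$ objectives on large domains, misaligned clients gain nothing from collaboration below about $S/T^2$ participants, and they gain as much as aligned clients above it. Both statements hold up to $o(1)$ in regret.

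The results have limits. (i) The polylogarithmic factors are large and grow with $D$. Algorithm \ref{alg} establishes what is achievable and is not proposed for small budgets. (ii) We do not describe the critical window, or gains smaller than $\delta$, such as faster local convergence once $T>A$. (iii) Reported duels disclose ordinal information, so sharing only designs is not a formal privacy guarantee. Unequal budgets, decentralized versions and growing dimension remain open.

\appendix
\section*{Appendix}

\section{Technical Results}

A quantity is \emph{negligible} if it is $O(A^{-t})$ for every fixed $t$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. Polynomially many such events, with uniform bounds, hold together w.o.p. All locations of designs in $\X$ lie well inside $U=[-2L,2L]^D$. Put $r=\lambda^2$ and $z_0=\varphi_1(0)$, and note that $\lambda^{-1/2}=o(\delta)$. For a standard normal $\xi$ and $t\ge0$ we use
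\[
c(1+t)^{-1}e^{-t^2/2}\le\PP(\xi\ge t)\le e^{-t^2/2}.
\]
Define
\[
\beta_*=\sqrt{2\log\min\{T,N^{1-\theta}\}},\qquad \alpha_*=\sqrt{2\log N-\beta_*^2}.
\]
Then $\Psi=\sqrt\theta\,\alpha_*+\sqrt{1-\theta}\,\beta_*$ and $\alpha_*\ge\sqrt{2\theta\log N}\ge c\sqrt\lambda$. The lemmas cited below are proved in Sec.~\ref{sec:lem}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first prove bounds on latent values that hold with probability $1-O(\lambda^{-2})$. By Lemma \ref{lem:range}, we may assume for this purpose that $\Ker(z)=0$ for $|z|\ge r$. By Lemma \ref{lem:sup}, w.o.p.\ all the processes are $C\lambda$-Lipschitz on $U$. The \emph{designs of a client} are the $T$ that it tries and the one that it recommends.

\paragraph{Below the threshold.} Fix $k$ and condition on the shifts $s_j$, $j\ne k$. Consider the record of all designs, latent values and responses, and let $\PP_s$ be its law when $s_k=s$. Let $\QQ$ be its law when $h_k$ is replaced by an independent $\mathcal{GP}$ with kernel $\Ker$. By stationarity, $\QQ$ does not depend on $s$. Let $F_s$ be the event that $|x+s-x'-s_j|<r$ for some design $x$ of client $k$ and some design $x'$ of a client $j\ne k$.

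Generate the record one design at a time. Given the past, the next design has the same law under $\PP_s$ and $\QQ$. Its latent value has the Gaussian conditional law determined by the covariance matrix at the designs chosen so far. These matrices coincide under the two laws until $F_s$ occurs. The records can therefore be coupled to agree until then, which gives $\PP_s(F)\le\QQ(F)+\QQ(F_s)$ for every event $F$.

For a fixed record, the values of $s$ for which $F_s$ occurs lie in at most $K(T+1)^2$ balls of radius $r$. Hence
\[
\frac1S\int_H\QQ(F_s)\,ds\le\frac{C\lambda^{2D}KT^2}{S}\le\lambda^{-2}.
\]
Under $\QQ$, Lemma \ref{lem:touch} applies to the independent process with $I=\{k\}$. So, in the setting of (a), with probability $1-O(\lambda^{-2})$,
\begin{equation}\label{eq:low}
u_k(x)\le\sqrt{2\log T}+C\delta\quad\text{for all designs $x$ of client $k$.}
\end{equation}

\paragraph{The limit of pooling.} Fix any distortions and any protocol. Let $Z=(\alpha_*g_0+\beta_*g_k)/\sqrt{2\log N}$, which has unit variance. Then $h_k=t_1Z+t_2g_k$ with
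\[
t_1=\frac{\sqrt{2\theta\log N}}{\alpha_*}\in(0,1],\qquad t_2=\sqrt{1-\theta}-\sqrt\theta\,\frac{\beta_*}{\alpha_*}\in[0,1].
\]
Either $t_2=0$ or $\beta_*=\sqrt{2\log T}$. In both cases $t_1\sqrt{2\log N}+t_2\sqrt{2\log T}=\Psi$. Apply Lemma \ref{lem:touch} to $Z$ with all clients, and to $g_k$ with $I=\{k\}$. With probability $1-O(\lambda^{-2})$,
\begin{equation}\label{eq:pool}
u_k(x)\le\Psi+C\delta\quad\text{for all designs $x$ of client $k$.}
\end{equation}

\paragraph{Above the threshold: budget.} We show that in the setting of (b), Algorithm \ref{alg} finishes its search within $T/\lambda$ iterations and, with probability $1-O(\lambda^{-2})$,
\begin{equation}\label{eq:up}
u_k(\hat x_k)\ge\Psi-C\delta\quad\text{for all }k .
\end{equation}
If $K<\lambda^4$, then $\Psi\le\sqrt{2\log N}\le\sqrt{2\log T}+C\delta$, and Lemma \ref{lem:solo} suffices. Assume $K\ge\lambda^4$.

A probe costs at most $C\lambda^{23D+28}$ experiments. A navigation uses at most $C\lambda^{5D+1}$ probes. So two navigations and a duel together cost at most $\lambda^b$. Also $n_s\le2KT/\lambda^{b+7}$. Clients work in parallel, and an idle client repeats any design. The rendezvous has at most $C\lambda$ stages of at most $n\lambda^b$ iterations. Mapping takes at most $\lceil n_s/K\rceil\lambda^b$ iterations, and personalization at most $n\lambda^b$. In one screening round, a team holds at most $\lceil n_s/\lfloor K/M\rfloor\rceil\le1+CT/\lambda^{b+4}$ contests. Each of the four phases therefore takes $O(T/\lambda^2)$ iterations.

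All designs are feasible. Indeed, $3H\subseteq B(0,3L/4)$, every probe is centered within $2\Lambda R=o(L)$ of $3H$, and a probe has polylogarithmic diameter.

\paragraph{Above the threshold: good sites exist.} Define
\[
n_1=\min\Big\{\frac{n}{\lambda^{8D+12}},\ \lambda^{2D+4}N^{1-\theta}\Big\},\qquad
\alpha=\sqrt{2\log\frac{R^D}{n_1}},\qquad \beta=\sqrt{2\log\frac{n_1}{\lambda^{2D+4}}}.
\]
Both $\alpha$ and $\beta$ lie in $[0,\sqrt{2\lambda}]$. Their squares are within $C\log\lambda$ of $\alpha_*^2$ and $\beta_*^2$. We have $\alpha_*\ge c\sqrt\lambda$, and $\beta_*\ge c\sqrt\lambda$ unless $\theta=1$. Hence
\begin{equation}\label{eq:levels}
\sqrt\theta\,\alpha+\sqrt{1-\theta}\,\beta\ge\Psi-C\delta .
\end{equation}

The set $r\Z^D\cap B(z_0,R/3)$ is deterministic and has at least $cR^D/\lambda^{2D}$ points. At these points the events $\{g_0\ge\alpha,\ g_k\ge\beta\}$ are independent. Each has probability at least $c\lambda^{-1}e^{-(\alpha^2+\beta^2)/2}=c\lambda^{2D+3}/R^D$. So w.o.p., for every $k$, the event occurs at some point $z_k$. By Lemma \ref{lem:nav}, w.o.p.\ there is a site $P_k$ within $\eta/3$ of $z_k$, and every navigation to it succeeds. At its location, $g_0\ge\alpha-\delta$.

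\paragraph{Above the threshold: good sites survive.} Call a site \emph{high} if $g_0\ge\alpha-2\delta$ at its location. Let $Y$ be the number of points of $\lambda^{-2}\Z^D\cap B(z_0,4\Lambda^2R)$ at which $g_0\ge\alpha-3\delta$. By the Lipschitz bound, the lattice point nearest to a high site is counted by $Y$. By Lemma \ref{lem:nav}, w.o.p.\ there are thus at most $\lambda^{6D+3}Y$ high sites. Since $e^{3\alpha\delta}\le\lambda^{3\sqrt2}$,
\[
\lambda^{6D+3}\,\E Y\le C\lambda^{8D+3}R^De^{-\alpha^2/2}e^{3\alpha\delta}\le\lambda^{8D+8}n_1\le n/\lambda^4 .
\]
Each pivot is uniform on a list of more than $n$ sites, and there are at most $\lceil\lambda^2\rceil$ pivots. So with probability $1-O(\lambda^{-2})$ no pivot is high. Then no $P_k$ is a pivot. Moreover, $P_k$ is always confirmed and exceeds each pivot by at least $\delta$ in $g_0$. It therefore wins all its contests, by Lemma \ref{lem:team}.

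It remains to rule out the final truncation of the list. Condition on the processes and on everything that precedes screening. A contest uses fresh noise, and the law of its winner depends only on the unordered pair of sites. So the probabilities that $P$ beats the pivot $P'$ and that $P'$ beats the pivot $P$ sum to one. A round that starts with $m$ sites thus leaves $(m-1)/2$ in expectation. The probability that more than $n$ sites remain after $\lceil\lambda^2\rceil$ rounds is at most $n_s2^{-\lambda^2}$, which is negligible.

Client $k$ therefore navigates to $P_k$. By Lemma \ref{lem:match}, it ends within $\lambda^{-3/2}+\eta/3$ of $z_k$. The latent value there is at least $\sqrt\theta\,\alpha+\sqrt{1-\theta}\,\beta-C\lambda^{-1/2}$. Choosing the best reading loses at most $\eta$, by Lemma \ref{lem:solo}. With \eqref{eq:levels}, this proves \eqref{eq:up}.

\paragraph{From latent values to regret.} We return to the original kernel. By Lemma \ref{lem:solo}, $\max_\X u_k=\sqrt{2\log A}+O(\delta)$ with probability $1-O(\lambda^{-2})$. Recall that $\psi_k$ is increasing and $\Lambda$-Lipschitz. Regrets are nonnegative and both benchmarks are $O(\sqrt\lambda)$. Hence \eqref{eq:low} gives (a), and \eqref{eq:pool} gives the lower bound in (c).

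For the upper bounds, the regret of any design is at most $2\Lambda\sup_U|h_k|$. This has second moment $O(\lambda)$ by Lemma \ref{lem:sup}. By Cauchy--Schwarz, an event of probability $O(\lambda^{-2})$ contributes $O(\lambda^{-1/2})$ to an expected regret. The first $T/\lambda$ iterations also contribute $O(\lambda^{-1/2})$ to $\E R_{k,T}/T$. Hence \eqref{eq:up} gives (b), and Lemma \ref{lem:solo} gives the upper bound in (c).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $a_k\in[\Lambda^{-1},\Lambda]$ be the slope of $\psi_k$. We have $\E u_k(x_0)=0$. The same Cauchy--Schwarz argument gives $\E\max_\X u_k=\sqrt{2\lambda}+O(\delta)$. Thus
\[
G_k=1-\frac{\E r_k}{a_k(\sqrt{2\lambda}+O(\delta))}.
\]
A lower bound on regret that holds on average over shifts holds for some shifts. So Theorem \ref{thm:main} gives $G^*=\sqrt{2\log T}/\sqrt{2\lambda}+o(1)$ if $\kappa+2\tau<\sigma$, and $G^*=\Psi/\sqrt{2\lambda}+o(1)$ if $\kappa+2\tau>\sigma$. Substituting the exponents gives the claim.
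\end{proof}

\section{Supporting Lemmas}\label{sec:lem}

Represent $g_j(z)=\int q(z-y)\,W_j(dy)$ with independent white noises $W_j$.

\begin{lemma}\label{lem:sup}
Let $Z(z)=\int q'(z-y)\,W(dy)$ for a white noise $W$, where $\|q'\|_{W^{2,2}}\le\varepsilon$. Then, for all $t>0$,
\[
\PP\Big(\sup_U(|Z|+|\nabla Z|)>\varepsilon t\Big)\le CAe^{-ct^2}.
\]
In particular, the supremum is at most $\varepsilon\lambda$ w.o.p., and its second moment is at most $C\varepsilon^2\lambda$.
\end{lemma}

\begin{proof}
The process $Z$ and its first partial derivatives have variance at most $\varepsilon^2$. Their increments have standard deviation at most $C\varepsilon|z-z'|$. By Dudley's entropy bound they have continuous versions, with expected supremum at most $C\varepsilon$ on a unit cube. By the Borell--TIS inequality, such a supremum exceeds its mean by $\varepsilon t$ with probability at most $e^{-t^2/2}$ \citep[Theorems 1.3.3 and 2.1.1]{adler}. Take a union bound over $CA$ cubes.
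\end{proof}

\begin{lemma}[Finite Range]\label{lem:range}
There are independent stationary $\mathcal{GP}$s $\tilde g_j$ of unit variance, of the form in Lemma \ref{lem:sup} with $\varepsilon\le C$, whose kernel satisfies
\begin{equation}\label{eq:ker}
\tilde\Ker(z)=0\ \text{ for }|z|\ge r,\qquad c\min\{1,|z|^2\}\le1-\tilde\Ker(z)\le C|z|^2,\qquad\tilde\Ker\ge-1+c .
\end{equation}
For any protocol, the runs on $(g_j)$ and on $(\tilde g_j)$ can be coupled so that, w.o.p., they use the same designs and $\max_j\sup_U|g_j-\tilde g_j|\le e^{-c\lambda^2}$.
\end{lemma}

\begin{proof}
Fix a smooth $\chi$ that equals $1$ on $B(0,1/4)$ and vanishes outside $B(0,1/2)$. Let $\tilde q$ be $q\,\chi(\cdot/r)$ normalized in $L^2$, and define $\tilde g_j$ from $\tilde q$ and $W_j$. The first property in \eqref{eq:ker} follows. Assumption \ref{as:kernel} gives $\|q-\tilde q\|_{W^{2,2}}\le Ce^{-c\lambda^2}$, so Lemma \ref{lem:sup} gives the uniform approximation. Given the processes, two Gaussian responses whose means differ by $Ce^{-c\lambda^2}$ can be coupled to agree except with probability $Ce^{-c\lambda^2}$. Do so for each of the $KT$ responses.

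The kernel $\Ker$ is $C^2$ and has a spectral density. Hence its Hessian at $0$ is negative definite, $|\Ker(z)|<1$ for $z\ne0$, and $\Ker$ vanishes at infinity. So $\Ker$ has the last two properties in \eqref{eq:ker}. They pass to $\tilde\Ker$, because $\sqrt{2-2\Ker(z)}=\|q(\cdot+z)-q\|_{L^2}$, and replacing $q$ by $\tilde q$ changes this norm by at most $Ce^{-c\lambda^2}\min\{1,|z|\}$.
\end{proof}

The remaining lemmas concern the truncated processes, and we drop the tildes.

\begin{lemma}\label{lem:solo}
W.o.p., whenever two designs of a client have latent values that differ by more than $\eta$, their readings are ordered correctly. The solo search finishes within $T/\lambda$ iterations and w.o.p.\ has $u_k(\hat x_k)\ge\sqrt{2\log T}-C\delta$. With probability $1-O(\lambda^{-2})$, $|\max_\X u_k-\sqrt{2\log A}|\le C\delta$.
\end{lemma}

\begin{proof}
A reading errs by more than $\eta/(2\Lambda)$ with probability at most $2e^{-cw\eta^2}\le2e^{-c\lambda^2}$. There are at most $KT$ readings, which proves the first claim.

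The $m=\lfloor T/\lambda^{3D+16}\rfloor$ designs of the solo search fit in $\X$ because $T\le A$. They cost $mw\le T/\lambda$ experiments. Their locations are at least $\lambda^3/\Lambda\ge r$ apart, so their latent values are independent. Each exceeds $\sqrt{2\log(m/\lambda^3)}$ with probability at least $\lambda^2/m$, so w.o.p.\ one of them does. This level is at least $\sqrt{2\log T}-C\delta$.

The case $T=A$ bounds $\max_\X u_k$ from below. For the upper bound, apply the Gaussian tail at level $\sqrt{2\log(\lambda^{2D+3}A)}$ to the at most $C\lambda^{2D}A$ points of $\lambda^{-2}\Z^D\cap U$, and use the Lipschitz bound.
\end{proof}

\begin{lemma}[Adaptive Search]\label{lem:touch}
Fix the distortions and a protocol. Let $Z$ be a unit-variance linear combination of some of the independent processes in the model. Let $I$ be a nonempty set that contains every client whose objective involves one of those processes. With probability $1-O(\lambda^{-2})$,
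\[
Z\le\sqrt{2\log\min\{A,|I|T\}}+C\delta
\]
at the locations of all designs of the clients in $I$.
\end{lemma}

\begin{proof}
Let $m=\min\{A,|I|T\}$. For $z\in\lambda^{-2}\Z^D\cap U$, let $F_z$ be the event that one of these locations lies in $B(z,r)$. Until this first happens, all responses depend only on the noise, the processes not involved in $Z$, and the other processes outside $B(z,r)$. So $F_z$ is determined by these and by the protocol's randomness, and it is independent of $Z(z)$. At most $C\lambda^{4D}m$ of the events $F_z$ occur in any run. Therefore
\[
\PP\big(F_z\text{ occurs and }Z(z)>t\text{ for some }z\big)\le e^{-t^2/2}\sum_z\PP(F_z)\le C\lambda^{4D}me^{-t^2/2}.
\]
Take $t=\sqrt{2\log(\lambda^{4D+3}m)}\le\sqrt{2\log m}+C\delta$. W.o.p., rounding a location to the lattice changes $Z$ by at most $C/\lambda$.
\end{proof}

\begin{lemma}[Recognition]\label{lem:match}
W.o.p., the following hold for all probes made during a run.
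\begin{enumerate}
\item[(i)] Probes of different clients whose locations are within $\eta$ match.
\item[(ii)] Matching probes have locations within $\lambda^{-2}$.
\end{enumerate}
Consequently, $\dist$ is at least the distance between locations. Also, any two probes with locations within $\eta$ are joined by an edge of length at most $\lambda^{-2}$.
\end{lemma}

\begin{proof}
\emph{Fixed progressions.} Take clients $i\ne j$ and $z,z',\omega,\omega'\in A^{-1}\Z^D$ with $z,z'\in U$ and $2r\le|\omega|,|\omega'|\le\lambda^4$. There are polynomially many such choices. For $0\le m<w$ put
\[
\xi_m=h_i(z+2m\omega)-h_i(z+(2m+1)\omega),
\]
and define $\xi_m'$ in the same way from $h_j,z',\omega'$. Both have variance $2$. Let $\varrho_m$ be their correlation.

Points of one progression are at least $2r$ apart. So each point is at distance less than $r$ from at most one point of the other progression. The Gaussian vector $(\xi_m,\xi_m')$ is thus correlated with at most four other such vectors. The indices then split into five classes, within each of which the vectors are independent. Apply Hoeffding's inequality to each class and use $w\eta^2\ge\lambda^2$. W.o.p., for all choices at once:
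\begin{itemize}
\item the fraction of $m$ for which $\xi_m$ and $\xi_m'$ have the same sign is within $\eta$ of $\frac1w\sum_mp(\varrho_m)$;
\item the fraction of $m$ with $\min\{|\xi_m|,|\xi'_m|\}\le2\eta$ is at most $C\eta$.
\end{itemize}

\emph{Correlations.} Let $d_l=z-z'+l(\omega-\omega')$. Then
\[
\varrho_m=\frac\theta2\big[\Ker(d_{2m})-\Ker(d_{2m}-\omega')\big]+\frac\theta2\big[\Ker(d_{2m+1})-\Ker(d_{2m+1}+\omega')\big].
\]
In each bracket at most one term is nonzero, since $|\omega'|\ge2r$. By \eqref{eq:ker}, the first bracket is at most $1-c\min\{1,|d_{2m}|^2\}$ and the second is at most $1$. As $p'\ge1/\pi$,
\begin{equation}\label{eq:drop}
p(\varrho_m)\le p(\theta)-c\min\{1,|d_{2m}|^2\}.
\end{equation}
Conversely, suppose $|d_l|\le C\eta$ for all $0\le l<2w$. Then the subtracted terms vanish and $\varrho_m\ge\theta-C\eta^2$. As $p$ is H\"older of order $1/2$, this gives $p(\varrho_m)\ge p(\theta)-C\eta$.

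\emph{Actual probes.} Consider the string of client $i$ with center $x$ and step $e\in\mathcal V$. Let $J_i$ be the Jacobian of $\varphi_i$ at $x$. Round $\varphi_i(x)$ and $J_ie$ to lattice points $z$ and $\omega$. Then $2r\le|\omega|\le\lambda^4$. By Taylor's theorem, $|\varphi_i(x+le)-z-l\omega|\le A^{-\gamma/2}$ for $0\le l<2w$. The latent difference in duel $m$ is therefore within $\eta$ of $\xi_m$. By Lemma \ref{lem:solo}, the reported bit gives the sign of $\xi_m$ whenever $|\xi_m|>2\eta$. The same holds for a string of client $j$ with step $e'$ and Jacobian $J_j$. Hence the two strings agree in a fraction
\[
\frac1w\sum_mp(\varrho_m)+O(\eta)
\]
of their positions, however the probes were placed.

For (i), take $|e|=\lambda^3$. The vector $J_j^{-1}J_ie$ lies in the shell, so some $e'\in\mathcal V$ is within $\eta/w$ of it. Then $|d_l|\le C\eta$ for all $0\le l<2w$. The agreement is at least $p(\theta)-C\eta\ge p(\theta)-\lambda^{-5}$.

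For (ii), a match and \eqref{eq:drop} give $\frac1w\sum_m\min\{1,|d_{2m}|^2\}\le C\lambda^{-5}$. So there are $m_1\le w/4$ and $m_2\ge w/2$ with $|d_{2m_1}|,|d_{2m_2}|\le C\lambda^{-5/2}$. Since $d_l$ is affine in $l$,
\[
|d_0|=\frac{|m_2d_{2m_1}-m_1d_{2m_2}|}{m_2-m_1}\le C\lambda^{-5/2}.
\]
The two locations are thus within $C\lambda^{-5/2}+C/A\le\lambda^{-2}$.

The consequences follow from (i), (ii), the Lipschitz bounds on $\varphi_k$ and $\varphi_k^{-1}$, and $\Lambda^2\eta\le\lambda^{-2}$.
\end{proof}

\begin{lemma}[Rendezvous]\label{lem:meet}
Suppose $K\ge\lambda^4$ and $KT^2\ge\lambda^{66D+76}S$. W.o.p., the rendezvous ends with $|\varphi_k(c_k)-z_0|\le\lambda^2$ for all $k$.
\end{lemma}

\begin{proof}
We show that each stage w.o.p.\ preserves the property that $|\varphi_k(c_k)-z_0|\le\rho$ for all $k$. It holds at the start, since $\varphi_k(0)$ and $z_0$ lie in $H$. Condition on the past at the start of a stage.

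\emph{A meeting region.} Let $H'=B(0,\rho/\lambda^2)\cap H$ and $\Omega=z_0+H'$. If $z\in\Omega$, then $z\in2H$, so $\varphi_k^{-1}(z)\in3H$. Also $|\varphi_k^{-1}(z)-c_k|\le2\Lambda\rho$. Thus $\Omega\subseteq\varphi_k(E_k)$. Since $c_k\in3H$,
\[
E_k-c_k\subseteq B(0,2\Lambda\rho)\cap6H\subseteq2\Lambda\lambda^2H',
\]
and so $\vol(E_k)\le C\lambda^{2D}\vol(\Omega)$.

Tile $\R^D$ by cubes of diameter $\eta$. Call those contained in $\Omega$ \emph{cells}, and let $J$ be their number. As $H'$ is convex and contains $B(0,1)$, the cells cover $z_0+H'/2$. Their total volume therefore lies between $2^{-D}\vol(\Omega)$ and $S$. It follows that $J\le C\lambda^{6D}S$. It also follows that each new probe has its location in any given cell with probability at least $\zeta/J$, where $\zeta=\lambda^{-2D-1}$.

\emph{Growth.} For the analysis, split each client's new probes into $B_0=\lceil\log_2K\rceil+1\le C\lambda$ batches of size $n_0=\lfloor n/B_0\rfloor\ge T/\lambda^{b+5}$. Since $66D+76=2b+10D+16$ and $T\ge A^\gamma$,
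\begin{equation}\label{eq:birthday}
Kn_0^2\zeta^2\ge\lambda^{6D+4}S\ge4\lambda^3J,\qquad n_0\zeta\ge2\lambda^3 .
\end{equation}
Initially only client 1 is \emph{reached}. In round $t$, a client becomes reached if a probe of its batch $t$ shares a cell with a probe of batch $t$ of a previously reached client.

Suppose $m$ clients are reached before round $t$. This set depends only on earlier batches. Expose their $mn_0$ probes of batch $t$ one at a time. While fewer than $J/2$ cells are occupied, each probe occupies a new cell with probability at least $\zeta/2$. By Chernoff's bound, w.o.p.\ at least $\min\{J/2,mn_0\zeta/4\}$ cells are occupied. Given these cells, the other clients are reached independently. By \eqref{eq:birthday}, each is reached with probability at least
\[
1-\exp\Big(-\min\Big\{\frac{n_0\zeta}{2},\frac{mn_0^2\zeta^2}{4J}\Big\}\Big)\ge1-e^{-\lambda^3m/K}.
\]
If $m\ge K/\lambda$, then w.o.p.\ all clients are reached. Otherwise the expected number of new clients is at least $\frac14\min\{K,\lambda^3m\}\ge\frac14\max\{\lambda^3,\lambda m\}$. By Chernoff's bound, $m$ then at least doubles w.o.p. So all clients are reached within $B_0$ rounds.

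\emph{Short paths.} Two probes of one client located in $\Omega$ are joined by an edge of length at most $2\Lambda^2\rho/\lambda^2$. Two probes in one cell are joined by an edge of length at most $\lambda^{-2}$. The anchor is located in $\Omega$. So every client has a probe whose $\dist$ to the anchor is at most
\[
B_0\big(2\Lambda^2\rho/\lambda^2+\lambda^{-2}\big)\le\rho/2 .
\]
By Lemma \ref{lem:match}, the new $c_k$ has its location within $\rho/2$ of $z_0$.
\end{proof}

\begin{lemma}[Navigation]\label{lem:nav}
Under the conditions of Lemma \ref{lem:meet}, the following hold w.o.p. All sites are located in $B(z_0,3\Lambda^2R)$, and each unit ball contains at most $\lambda^{6D+3}$ of them. Every point of $B(z_0,R)$ is within $\eta/3$ of a site. Every navigation to a site located in $B(z_0,R/2)$ succeeds.
\end{lemma}

\begin{proof}
Condition on a successful rendezvous, and note that $R$ exceeds every fixed power of $\lambda$. The locations of the sites are then independent and lie in $B(z_0,3\Lambda^2R)$. Their densities are at most $C/R^D$ everywhere and at least $c/R^D$ on $B(z_0,R+1)$. Chernoff's bound on the cubes of a unit grid gives the count. A ball of radius $\eta/6$ centered in $B(z_0,R)$ contains no site with probability at most $\exp(-cn_s\eta^D/R^D)\le e^{-c\lambda^2}$. A union bound over an $(\eta/6)$-net gives the covering claim.

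Let the site $P$ have location $z\in B(z_0,R/2)$. We show by induction that $|\varphi_k(x)-z|\le\rho$ throughout a navigation. Initially the distance is at most $R/2+\lambda^2\le R$. Given the bound, $\varphi_k^{-1}(z)\in B(x,\Lambda\rho)$. So some net point has a location $z'$ with $|z'-z|\le\Lambda\rho/\lambda^5$. The segment from $z'$ to $z$ lies in $B(z_0,R)$. Mark equally spaced points along it, at most $\eta/3$ apart and including both ends. Choose a site within $\eta/3$ of each. This gives a chain from the new probe to $P$ in which consecutive locations are within $\eta$. By Lemma \ref{lem:match}, the probe's $\dist$ to $P$ is at most
\[
\lambda^{-2}\Big(\frac{3\Lambda\rho}{\lambda^5\eta}+3\Big)=\frac{3\Lambda\rho}{\lambda}+\frac{3}{\lambda^2}\le\frac\rho2,
\]
where we used $\rho>\lambda^{-3/2}$. The chosen probe does at least as well, so its location is within $\rho/2$ of $z$. In the last step $\rho/2\le\lambda^{-3/2}$, so the navigation succeeds.
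\end{proof}

\begin{lemma}[Contests]\label{lem:team}
W.o.p., the following holds in every contest where both sites are confirmed. If the values of $g_0$ at their locations differ by at least $\delta$, the site with the larger value wins.
\end{lemma}

\begin{proof}
Fix a team and $z,z'\in A^{-1}\Z^D\cap U$. For the members $j$ of the team, the events
\begin{equation}\label{eq:vote}
\sqrt{1-\theta}\,\big(g_j(z)-g_j(z')\big)\ge-\sqrt\theta\,\delta/2
\end{equation}
are independent. The left side is a centered Gaussian with variance at most $4$, so each event has probability at least $\frac12+c\delta$. By Hoeffding's inequality, a majority of them occur except with probability $e^{-cM\delta^2}\le e^{-c\lambda^2}$. W.o.p.\ this holds for all teams and all $z,z'$.

In a given contest, let $z$ and $z'$ be the lattice points nearest to the better and the worse site. Both sites are confirmed, so by Lemma \ref{lem:match} each member's end points are located within $\lambda^{-3/2}$ of them. For a member that satisfies \eqref{eq:vote}, the latent difference in favor of the better site is at least $\sqrt\theta\,\delta/2-C\lambda^{-1/2}>\eta$. By Lemma \ref{lem:solo}, this member votes for the better site.
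\end{proof}

\end{document}
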